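# The exact tail of proximity for random integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the tail of the proximity in Celaya and Henk's model of random integer programs $\max c^\top x: Ax=b,\ x\in\mathbb Z^n_{\ge0}$. The size $m\times n$ of $A$ is fixed, with $d=n-m\ge2$, and the kernel lattice of $A$ is uniform among those of determinant $\Delta\le T$. Consider the probability that, for some integer-feasible $b$, a vertex is farther than $t\Delta^{1/d}$ from every feasible integer point. If $t\to\infty$ and $t=o(T^{1-1/d})$, this probability is asymptotic to $Ct^{-d/(d-1)}$ for $d\ge3$, and to $9n(n-2)\pi^{-3}t^{-2}\log t$ for $d=2$. We express $C$ through gamma values and one moment of the limit law of Frobenius numbers. An upper bound of the same order holds for all $T$ and all $t\ge2$. Celaya and Henk obtained $O(t^{-2/3})$ for restricted right-hand sides. For a fixed integral objective with at least $d$ nonzero entries, we also find the order of the tail of the distance to an optimal integer solution.

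**Mathematics Subject Classification** 11H06 · 11H31 · 60D05 · 90C10

## 1 Introduction

Let $A$ be an integral $m\times n$ matrix of rank $m$, and consider the linear program

$$\max\ c^\top x\ :\ Ax=b,\ x\ge0 \tag{1}$$

with integral $b$ and $c$. Write $\operatorname{dist}(A)$ for the largest Euclidean distance from a vertex of (1) to the nearest feasible integer point, over all $b$ for which such a point exists. Put $d=n-m$ and $\Delta(A)=\sqrt{\det AA^\top}$.

In the worst case $\operatorname{dist}(A)$ has order $\Delta(A)$. Celaya and Henk [7] studied the typical case. They draw $A$ uniformly, up to unimodular row operations, from the matrices with coprime maximal minors and $\Delta(A)\le T$. For large $T$ they prove

$$\mathbf P\big(\operatorname{dist}^*(A)>t\Delta(A)^{1/d}\big)\ll t^{-2/3}, \tag{2}$$

where $\operatorname{dist}^*$ only allows right-hand sides lying deep inside the cone of the basis. They expected that the exponent could be improved, and they left open whether any such bound holds for $\operatorname{dist}(A)$.

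We remove the restriction on $b$ and replace the bound by an asymptotic formula. For fixed $m\ge1$ and $d\ge2$,

$$\mathbf P\big(\operatorname{dist}(A)>t\Delta(A)^{1/d}\big)\sim\begin{cases}C_{d,m}\,t^{-d/(d-1)},&d\ge3,\\[3pt] \dfrac{9n(n-2)}{\pi^3}\,\dfrac{\log t}{t^2},&d=2,\end{cases} \tag{3}$$

whenever $t\to\infty$ and $t=o(T^{1-1/d})$. This range is essentially the largest possible, since the probability is zero for $t\ge dT^{1-1/d}$. The same formula, with the same constant, holds for $\operatorname{dist}^*$. We also treat the classical form of proximity, in which the integer point has to be optimal. For a fixed $c$ with at least $d$ nonzero entries, its tail has the same order as (3).

### 1.1 Related work

Deterministic proximity bounds begin with Cook et al. [8]. Aliev, Averkov, Jones and Oertel [1] recently proved the asymptotically tight bound $\Delta(A)-1$ for the distance to an optimal solution, when the maximal minors are coprime.

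The random model comes from Aliev and Henk [2]. Both [2] and [7] rely on Schmidt's distribution theorems for sublattices [15]. For $m=1$, with the row drawn from a cube, Aliev, Henk and Oertel [3, Theorem 2] allow all right-hand sides. At the scale $\Delta^{1/d}$ their tail exponent is $(n-1)/n$, compared with $(n-1)/(n-2)$ in (3). Other random models are studied in [4, 12].

Kannan [9] expressed Frobenius numbers as covering radii of a simplex, and [3] uses this to bound proximity. Marklof [11] found their limit law, and Strömbergsson [17] found its tail. This law enters our constant.

### 1.2 Outline of proof

The proximity is large mainly when one maximal minor of $A$ is small and the associated cone is a thin needle. In Sect. 3 we bound the proximity, for every $b$, by covering radii of coordinate projections of the kernel lattice. The starting point is the circuit decomposition argument of [8]. When only one minor is small, we identify the proximity asymptotically with the covering radius of a single simplex.

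Section 4 computes the tail of that radius for real lattices, using Breiman's argument [5] for products of independent variables. Section 5 transfers the result to integer lattices. There we count lattices through the fibres of a projection, as Kim [10] also does, and use a double counting in the spirit of Siegel [16]. Section 6 completes the proofs.

## 2 Main result and notation

### 2.1 Notation

Fix $m\ge1$ and $d\ge2$, and put $n=m+d$. (For $d=1$ the proximity never exceeds $\Delta$.) Implied constants depend only on $m$ and $d$ unless indicated. Set

$$\beta=\frac d{d-1},\qquad \psi(t)=\begin{cases}t^{-\beta},&d\ge3,\\ t^{-2}\log(2+t),&d=2.\end{cases}$$

The letter $\tau$ denotes a $d$-subset of $[n]$, and $\sigma$ denotes its complement. Let $\Lambda\subset\mathbb R^n$ be a lattice of rank $d$, with span $L$, basis matrix $B\in\mathbb R^{n\times d}$ and determinant $\Delta$. Put $p_\tau=|\det B_\tau|$, where $B_\tau$ consists of the rows in $\tau$. Then $\sum_\tau p_\tau^2=\Delta^2$.

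If $p_\tau\ne0$, the projection $\Lambda_\tau\subset\mathbb R^\tau$ is a lattice of determinant $p_\tau$, and $L$ is the graph of $M_\tau=B_\sigma B_\tau^{-1}$. Put

$$J(M)=\det(I+M^\top M)^{1/2},\qquad J_\tau=J(M_\tau)=\Delta/p_\tau .$$

We have $|x|\le J_\tau|x_\tau|$ on $L$. By Cramer's rule, the minors of $M_\tau$ are the numbers $\pm p_{\tau'}/p_\tau$ with $\tau'\neq\tau$. Any condition involving $\Lambda_\tau$, $M_\tau$ or $J_\tau$ includes the requirement $p_\tau\ne0$.

We write $\mu(\mathcal K,\Theta)$ for the covering radius of a convex body $\mathcal K$ with respect to a lattice $\Theta$, and $\mu(\Theta)$ for the Euclidean covering radius. With $S=\operatorname{conv}(0,e_1,\dots,e_d)$, define

$$\rho(\Theta)=\frac{\mu(S,\Theta)}{(\det\Theta)^{1/d}}\ge1,\qquad \rho_\tau=\rho(\Lambda_\tau),\qquad Y_\tau=\frac{J_\tau\,\mu(S,\Lambda_\tau)}{\Delta^{1/d}}=J_\tau^{1/\beta}\rho_\tau .$$

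We use the following standard facts on the successive minima $\lambda_i$ (see [6]). One has $\mu(S,\Theta)\asymp\mu(\Theta)\asymp\lambda_d$ and $\prod\lambda_i\asymp\det\Theta$. There is a basis with $|b_i|\ll\lambda_i$. The dual lattice satisfies $\mu(\Theta^*)\ll1/\lambda_1(\Theta)$.

### 2.2 Definition of the distances

Let $\Lambda\subset\mathbb Z^n$. For $a\in\mathbb Z^n$ put $P=(a+L)\cap\mathbb R^n_{\ge0}$, and call the points of $(a+\Lambda)\cap P$ *feasible*. We only consider those $a$ for which a feasible point exists.

Let $\operatorname{dist}(\Lambda)$ be the supremum, over all such $a$ and all vertices $x^*$ of $P$, of the distance from $x^*$ to the nearest feasible point. For the primitive lattice $\Lambda=\ker A\cap\mathbb Z^n$ this is $\operatorname{dist}(A)$.

The variant $\operatorname{dist}^*(\Lambda)$ of [7, Sect. 2.4] is the same supremum over fewer vertices. It admits those with $x^*_\tau=0$ for which $x^*_\sigma$ is at least a certain vector depending on $\Lambda$ and $\sigma$. We will not need the value of this vector. Thus $\operatorname{dist}^*\le\operatorname{dist}$.

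Finally, for $c\in\mathbb Z^n$, let $\operatorname{dist}_c(\Lambda)$ be the supremum, over all $a$ and all vertices $x^*$ maximizing $c^\top x$ on $P$, of the distance from $x^*$ to the nearest feasible point that maximizes $c^\top x$ among feasible points. An empty supremum is $0$.

### 2.3 Main result

Let $G(T)$ be the set of sublattices of $\mathbb Z^n$ of rank $d$ with $\Delta\le T$. Its primitive members correspond to the random matrices of the introduction. Define

$$\kappa=\frac{2^{2-d}}{\pi^{d/2}}\cdot\frac{\Gamma(\frac{m+1}2)\,\Gamma(\frac\beta2)^d}{\Gamma(\frac m2)\,\Gamma(\frac{d\beta}2)}\prod_{k=2}^d\frac{\Gamma(\frac{m+k}2)\,\Gamma(\frac{k+\beta}2)}{\Gamma(\frac k2)\,\Gamma(\frac{m+k+\beta-1}2)},\qquad C_{d,m}=\binom nd\kappa\,r_d . \tag{4}$$

Here $r_2=18/\pi^2$. For $d\ge3$, $r_d=\mathbf E\,\rho(\Theta)^\beta$, where $\Theta$ is a Haar-random unimodular lattice in $\mathbb R^d$. By [11], this is a moment of the limit law of normalized Frobenius numbers in $d+1$ variables. For $d=2$ one finds $\kappa=m/(\pi(m+1))$ and $C_{2,m}=9n(n-2)/\pi^3$.

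Asymptotic statements refer to any sequence of pairs $(T,t)$ with

$$t\to\infty,\qquad X:=Tt^{-\beta}\to\infty . \tag{5}$$

**Theorem 1.** *Let $m\ge1$ and $d\ge2$. Choose $\Lambda$ uniformly from $G(T)$, or uniformly from the primitive members of $G(T)$.*

(a) *For all $T\ge1$ and $t>0$, we have $\mathbf P(\operatorname{dist}(\Lambda)>t\Delta^{1/d})\ll\psi(t)$.*

(b) *Under (5),*
$$\mathbf P\big(\operatorname{dist}(\Lambda)>t\Delta^{1/d}\big)\sim\mathbf P\big(\operatorname{dist}^*(\Lambda)>t\Delta^{1/d}\big)\sim C_{d,m}\,\psi(t).$$

**Theorem 2.** *Fix $c\in\mathbb Z^n$ with at least $d$ nonzero entries. In either model of Theorem 1, for all $T\ge1$ and $t>0$,*
$$\mathbf P\big(\operatorname{dist}_c(\Lambda)>t\Delta^{1/d}\big)\ll_c\psi(t).$$
*Under (5), the ratio of the left side to $\psi(t)$ has positive lower limit.*

Integrating the tails gives the following.

**Corollary 1.** *For $k>0$, the $k$th moment of $\operatorname{dist}(\Lambda)/\Delta^{1/d}$ stays bounded as $T\to\infty$ if and only if $k<d/(d-1)$. The same holds for $\operatorname{dist}^*$, and for $\operatorname{dist}_c$ with $c$ as in Theorem 2.*

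## 3 Geometry of numbers and proximity

### 3.1 A bound for all right-hand sides

A *circuit* is a nonzero vector of $L$ with inclusion-minimal support. It has at most $m+1$ nonzero entries. Every $u\in L$ is a sum of at most $d$ circuits $\gamma$ that are *conformal* to $u$, meaning that $\gamma_iu_i\ge0$ and $|\gamma_i|\le|u_i|$ for all $i$ [13].

Let $\Lambda\subset\mathbb Z^n$. A circuit $g$ is *primitive* if it generates $\Lambda\cap\mathbb Rg$. In that case $|g|\le\Delta$. Indeed, the projection of $\Lambda$ orthogonal to $g$ has determinant $\Delta/|g|$, and a suitable choice of $d-1$ coordinates outside the support of $g$ maps it contractively onto a full-rank integer lattice.

Let $\chi(\Lambda)$ be the largest length of a primitive circuit with at most $m$ nonzero entries, or $0$ if there is none. Put

$$H(\Lambda)=\max\Big\{\chi(\Lambda),\ \Delta^{1/d}\max_\tau Y_\tau\Big\}.$$

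**Lemma 1.** *We have $\operatorname{dist}(\Lambda)\le d\Delta$ and $\operatorname{dist}(\Lambda)\le4d^2H(\Lambda)$. If $c\in\mathbb Z^n$ has at least $d$ nonzero entries, then*
$$\operatorname{dist}_c(\Lambda)\ll_c\max_UH(U\Lambda).$$
*Here $U$ ranges over the identity and the maps $U_k$, for $c_k\ne0$, that replace the coordinate $x_k$ by $c^\top x$.*

*Proof.* Let $z$ be a feasible point nearest to the vertex $x^*$. Put $u=z-x^*$ and $R=|u|$, and assume $R>0$. A longest circuit $\gamma$ in a conformal decomposition of $u$ has $|\gamma|\ge R/d$. Let $g$ be the primitive circuit with the direction of $\gamma$. If $|g|\le|\gamma|$, then $z-g$ is feasible and closer to $x^*$. Hence $|g|>R/d$. This proves the first bound, and also the second when $\gamma$ has at most $m$ nonzero entries.

Otherwise the zero set $Z$ of $\gamma$ has $d-1$ elements. Choose $j\notin Z$ with $|\gamma_j|$ minimal, and put $\tau=Z\cup\{j\}$. Only multiples of $\gamma$ vanish on $Z$, so $p_\tau\ne0$. We claim that every linear form $\varphi$ with $|\varphi(\gamma)|\ge|\gamma_j|$ satisfies

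$$|\varphi(x)|\le(\|\varphi\|+2)\,J_\tau|x_\tau|\,\frac{|\varphi(\gamma)|}{|\gamma|}\qquad(x\in L). \tag{6}$$

Put $\theta=|\gamma_j|/|\gamma|$, and write $x=x'+\alpha\gamma$ with $x'\perp\gamma$. Compute $p_\tau/\Delta$ in an orthonormal basis of $L$ containing $\gamma/|\gamma|$. This shows that the contraction $x'\mapsto x'_Z$ has determinant $1/(\theta J_\tau)$ in absolute value. Therefore $\theta J_\tau\ge1$ and $|x'|\le\theta J_\tau|x_\tau|$. It follows that
$$|\alpha\gamma_j|\le|x_j|+|x'|\le2\theta J_\tau|x_\tau|,$$
so $|\alpha|\le2J_\tau|x_\tau|/|\gamma|$. The bounds on $|x'|$ and $|\alpha|$ give (6).

Let $\varepsilon=1/(4d)$, and suppose that $\varepsilon|\gamma|\ge J_\tau\mu(S,\Lambda_\tau)$. Then there is a point $h=\gamma/2+x\in\Lambda$ with $x_\tau\in-(\varepsilon|\gamma|/J_\tau)S$. We have $h_Z\le0$ and $|x|\le\varepsilon|\gamma|$. For $l\notin Z$, (6) gives $|x_l|\le3\varepsilon|\gamma_l|$, so $h_l$ lies between $0$ and $\gamma_l$. Thus $z-h$ is feasible.

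Conformality gives $|u-\gamma/2|^2\le R^2-\frac34|\gamma|^2$. Hence
$$|u-h|\le R-\frac{3|\gamma|}{8d}+\varepsilon|\gamma|<R,$$
a contradiction. So $R\le d|\gamma|\le4d^2J_\tau\mu(S,\Lambda_\tau)$, which proves the second bound.

For $\operatorname{dist}_c$, let $x^*$ be optimal and let $z$ be a nearest optimal feasible point. Since $x^*+\gamma\in P$, we have $c^\top\gamma\le0$. The argument for $|g|>R/d$ therefore still applies, and we may again assume $|Z|=d-1$. Choose $k\notin Z$ with $c_k\ne0$. There are three cases.

- If $|c^\top\gamma|\ge|\gamma_j|$, repeat the construction with $\varepsilon$ small in terms of $c$. By (6), $c^\top h<0$, so $z-h$ is better than $z$. Hence $R\ll_cH(\Lambda)$.
- If $c^\top\gamma=0$, then $U_kg$ is a primitive circuit of $U_k\Lambda$ with $m$ nonzero entries. Hence $R\ll_c\chi(U_k\Lambda)$.
- If $0<|c^\top\gamma|<|\gamma_j|$, the smallest nonzero entry of the circuit $U_k\gamma$ is its $k$th. Carry out the construction in $U_k\Lambda$ with $\tau=Z\cup\{k\}$. Apply (6) to the forms $c^\top x$ and $x_l$ $(l\notin Z)$, composed with $U_k^{-1}$. This produces a better feasible point unless $R\ll_cH(U_k\Lambda)$. ∎

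### 3.2 Needles

Suppose $p_\tau\ne0$. For $i\in\tau$ let $f_i\in L$ be the vector with $(f_i)_\tau=e_i$, and let $\ell_i=|f_i|$. Define

$$S_\tau=\operatorname{conv}(0,\ f_i/\ell_i:i\in\tau),\qquad \mu_\tau=\mu(S_\tau,\Lambda).$$

Since $\ell_i\le J_\tau$, we have $\mu_\tau\le Y_\tau\Delta^{1/d}$.

**Definition 1.** A lattice with $p_\tau\neq0$ is *$(\tau,\delta)$-regular* if $p_{\tau'}>\delta\Delta$ for all $\tau'\ne\tau$. It is *$\tau$-pointed* if each row of $M_\tau$ is strictly positive or strictly negative.

For a $(\tau,\delta)$-regular lattice, Cramer's rule gives

$$\delta J_\tau\le|(M_\tau)_{ji}|\le\ell_i\le J_\tau . \tag{7}$$

**Lemma 2.** *Let $\Lambda\subset\mathbb Z^n$ be $(\tau,\delta)$-regular, and let $\eta>0$.*

(a) *Either $\operatorname{dist}(\Lambda)\ll_{\delta,\eta}\mu(\Lambda)$, or $\Lambda$ is $\tau$-pointed and $\operatorname{dist}(\Lambda)\le(1+\eta)\mu_\tau$.*

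(b) *If $\Lambda$ is $\tau$-pointed and both $J_\tau$ and $\lambda_1(\Lambda_\tau)$ are large enough in terms of $\delta$ and $\eta$, then $\operatorname{dist}^*(\Lambda)\ge\mu_\tau/(1+\eta)$. If in addition $c^\top f_i<0$ for all $i\in\tau$, the same bound holds for $\operatorname{dist}_c(\Lambda)$.*

*Proof.* (a) Suppose not. Then there is a sequence of regular lattices, vertices $x^*$ and nearest feasible points $z$ such that $R=|z-x^*|$ satisfies $R/\mu(\Lambda)\to\infty$, and $R>(1+\eta)\mu_\tau$ whenever $\Lambda$ is pointed.

Put $b=x^*/R$ and $P'=\{x\in L:x\ge-b\}$. This polyhedron contains $0$ and the unit vector $u=(z-x^*)/R$. By the choice of $z$,

$$\mu(\mathcal K,\Lambda)>R\quad\text{for every convex body }\mathcal K\subset P'\text{ inside the open unit ball.} \tag{8}$$

Pass to a subsequence along which $L\to L_0$, $u\to u_0$ and $b\to b_0\in[0,\infty]^n$. Let $Z$ be the zero set of $b_0$. If some vector of $L_0$ were strictly positive on $Z$, then (8) would eventually apply to a ball of fixed radius. This contradicts $R/\mu(\Lambda)\to\infty$. By Gordan's theorem, there is a nonzero $\xi\ge0$, supported in $Z$ and orthogonal to $L_0$. Since $u_0\ge0$ on $Z$, the vector $u_0$ vanishes on the support of $\xi$.

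The coordinates in this support are thus dependent on $L_0$ and have rank less than $d$. By regularity, every $d$-set other than $\tau$ is independent on $L_0$. So the support of $\xi$ is exactly $\tau$. It follows that $J_\tau\to\infty$, that $u_0$ spans $\{x\in L_0:x_\tau=0\}$, and that $u_0$ has no zero entry in $\sigma$.

For $j\in\sigma$, the vector with $\tau$-part the $j$th row of $M_\tau$ and $\sigma$-part $-e_j$ is orthogonal to $L$. After normalization, its limit points are supported in $\tau$ by (7), so they equal $\pm\xi/|\xi|$. Hence the lattices are eventually pointed. Similarly, the limit points of $f_i/\ell_i$ are $\pm u_0$, and pointedness makes the sign independent of $i$. Along a further subsequence, $S_\tau$ tends to $[0,u_0]$ or to $[0,-u_0]$.

Choose $\varepsilon>0$ with $(1-2\varepsilon)(1+\eta)>1$. In the two cases respectively, put
$$\mathcal K=\varepsilon u+(1-2\varepsilon)S_\tau,\qquad \mathcal K=(1-\varepsilon)u+(1-2\varepsilon)S_\tau .$$
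This simplex satisfies the constraints of $P'$ indexed by $\tau$. It converges to $[\varepsilon u_0,(1-\varepsilon)u_0]$. That segment lies in the open unit ball, and it satisfies the limiting constraints indexed by $\sigma$ strictly, because $u_0$ has no zero entry there. So (8) eventually gives $\mu_\tau>(1-2\varepsilon)R$, a contradiction.

(b) Every $2\times2$ minor of $(f_i,f_k)$ is at most $J_\tau$ in absolute value. By (7) and pointedness, the angle between $f_i$ and $f_k$ is $O_\delta(1/J_\tau)$. Thus, with $h(x)=\sum_{i\in\tau}\ell_ix_i$,
$$|x|\ge\big(1-O_\delta(1/J_\tau)\big)h(x)\qquad(x\in L,\ x_\tau\ge0).$$

For $r<\mu_\tau$, choose $y\in L$ such that $y+rS_\tau$ misses $\Lambda$. Let $y'\in L$ be obtained by rounding $y_\tau$ up to an integer vector. Then every $v\in\Lambda$ with $v_\tau\ge y'_\tau$ has $h(v-y')>r-dJ_\tau$.

Take $a\in\mathbb Z^n$ with $a_\tau=-y'_\tau$ and $a_\sigma$ very large. Then feasible points exist, and $x^*=a+y'$ is a vertex admitted in $\operatorname{dist}^*$. It is optimal if all $c^\top f_i<0$. Every feasible point is at distance at least $(1-O_\delta(1/J_\tau))(r-dJ_\tau)$ from $x^*$. Finally, (7) gives $\mu_\tau\ge\delta J_\tau\mu(S,\Lambda_\tau)\gg\delta J_\tau\lambda_1(\Lambda_\tau)$. Letting $r\to\mu_\tau$ proves the claim. ∎

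## 4 Large Cramer's rule ratios

### 4.1 Real lattices

Integrating over one column at a time gives, for $a>m+d-1$,

$$W(m,d,a):=\int_{\mathbb R^{m\times d}}J(M)^{-a}\,dM=\pi^{md/2}\prod_{i=0}^{d-1}\frac{\Gamma(\frac{a-m-i}2)}{\Gamma(\frac{a-i}2)} . \tag{9}$$

Let $\operatorname{vol}$ be the measure on real lattices of rank $d$ induced by Lebesgue measure on bases modulo $\mathrm{GL}_d(\mathbb Z)$. We have $dB=p_\tau^m\,dB_\tau\,dM_\tau$. This is a constant multiple of
$$\Delta^{n-1}\,d\Delta\cdot J(M_\tau)^{-n}\,dM_\tau\cdot d\Theta,$$
where $d\Theta$ is Haar measure for $\Theta=p_\tau^{-1/d}\Lambda_\tau$. So under normalized $\operatorname{vol}$ on $\{\Delta\le T\}$, the variables $\Delta$, $M_\tau$ and $\Theta$ are independent, and $M_\tau$ has density $J^{-n}/W(m,d,n)$. Minkowski's volume formula gives
$$\operatorname{vol}\{\Delta\le T\}=VT^n,\qquad V=W(m,d,n)\,\zeta(2)\cdots\zeta(d)/n .$$

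We quote two results. Schmidt [14] (see also [10, Theorem 1.1 and Corollary 1.1]) proved that

$$|G(T)|\sim VT^n,\qquad |\{\Lambda\in G(T)\text{ primitive}\}|\sim\frac{VT^n}{\zeta(m+1)\cdots\zeta(n)} . \tag{10}$$

Strömbergsson [17, Theorem 2] proved that, for Haar-random $\Theta$,

$$\mathbf P(\rho(\Theta)>y)\sim\frac{d+1}{2\zeta(d)}\,y^{-d}\qquad(y\to\infty). \tag{11}$$

In particular $r_d$ is finite, since $\beta<d$ for $d\ge3$.

### 4.2 One large singular value

Almost every $M$ can be written in exactly two ways as

$$M=s\,vw^\top+N,\qquad v\in\mathbb S^{m-1},\quad w\in\mathbb S^{d-1},\quad Nw=0,\quad N^\top v=0,\quad \|N\|<s .$$

We regard $N$ as an $(m-1)\times(d-1)$ matrix. Then $J(M)=(1+s^2)^{1/2}J(N)$. Varying $v$ and $w$ changes the two off-diagonal blocks of $M$ by $s\,dv-N\,dw$ and $s\,dw-N^\top dv$. So the Jacobian is $s^{n-2}\det(I-N^\top N/s^2)$. Put

$$d\omega=\frac{J(N)^{-n}\,dv\,dw\,dN}{2\,W(m,d,n)},$$

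with surface measure on the spheres and counting measure on $\mathbb S^0$.

**Lemma 3.** *Let $M$ have density $J^{-n}/W(m,d,n)$, and let $\rho=\rho(\Theta)$ for an independent Haar-random $\Theta$. Then*

$$\mathbf P(J(M)>x)\ll x^{-1},\qquad \operatorname{Leb}\{M:J(M)\le x\}\ll x^{n-1}. \tag{12}$$

*Let $F$ be measurable with $0\le F\le J$. Let $F_-$ and $F_+$ be the lower and upper limits of $F(svw^\top+N)/s$ as $s\to\infty$. Then every limit point, as $t\to\infty$, of $\mathbf P(F(M)\rho^\beta>t^\beta)/\psi(t)$ lies between $r_d\int F_-\,d\omega$ and $r_d\int F_+\,d\omega$.*

*Proof.* The density with respect to $ds\,d\omega$ is
$$(1+s^2)^{-n/2}s^{n-2}\det(I-N^\top N/s^2)\,\mathbf 1_{\|N\|<s}.$$
It is at most $(1+s^2)^{-1}$ and is asymptotic to $s^{-2}$. Its integral over the $s$ with $J(M)>x$ is therefore $O(J(N)/x)$. By (9), $\int J(N)\,d\omega<\infty$. This proves the first bound in (12), and the second follows by dyadic summation.

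With this dominating function, Fatou's lemma in both directions places the limit points of $x\,\mathbf P(F>x)$ between $\int F_-\,d\omega$ and $\int F_+\,d\omega$.

Now condition on $\rho$ and take $x=(t/\rho)^\beta$. For $d\ge3$, the conditional probability is $O(t^{-\beta}\rho^\beta)$ and $\rho^\beta$ is integrable, so Fatou's lemma gives the claim. For $d=2$, fix a large $D$. By (11), the values $\rho>t/D$ contribute $O(D^2t^{-2})=o(\psi(t))$. For the other values $x\ge D^2$, and (11) gives
$$\mathbf E[\rho^2;\ \rho\le t/D]\sim\frac{18}{\pi^2}\log t .$$
Letting $D\to\infty$ proves the claim. ∎

### 4.3 The measure of the needles

Define the following sets of lattices with $\Delta\le T$ and $p_\tau\ne0$.

- $\mathcal N_\tau(T,t,\delta)$ consists of the $(\tau,\delta)$-regular, $\tau$-pointed lattices with $\mu_\tau>t\Delta^{1/d}$.
- $\mathcal N^c_\tau(T,t,\delta)$ consists of the members of $\mathcal N_\tau(T,t,\delta)$ with $c^\top f_i<-\delta\ell_i$ for all $i\in\tau$.
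- $\mathcal I_\tau(T,t,\delta)$ consists of the lattices with $Y_\tau>t$ that are not $(\tau,\delta)$-regular.

Below, $\epsilon(\delta)$ denotes a quantity that tends to $0$ with $\delta$ and otherwise depends only on $m$, $d$ and $c$.

**Proposition 1.** *Assume $c_\sigma\neq0$ in the case of $\mathcal N^c_\tau$. Divide the volumes of $\mathcal N_\tau$, $\mathcal N_\tau^c$ and $\mathcal I_\tau$ by $VT^n\psi(t)$. As $t\to\infty$, all limit points of the quotients are within $\epsilon(\delta)$ of $\kappa r_d$, $\kappa r_d/2$ and $0$ respectively.*

*Proof.* Each minor of $svw^\top+N$ is an affine function of $s$. Up to sign, its slope is the determinant of a submatrix of $N$ bordered by entries of $v$ and $w$. For unconstrained $N$ this is a nonzero polynomial, homogeneous in $v$ and in $w$. It is unchanged when $N$ is projected to satisfy $Nw=0$ and $N^\top v=0$. So it is nonzero $\omega$-almost everywhere. Consequently, for almost all $(v,w,N)$, each ratio $p_{\tau'}/\Delta$ with $\tau'\ne\tau$ has a positive limit as $s\to\infty$.

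We have $Y_\tau^\beta=J_\tau\rho_\tau^\beta$. For $\mathcal I_\tau$, apply Lemma 3 with $F$ equal to $J$ times the indicator of non-regularity. Then $F_+\le J(N)$, and $F_+$ vanishes wherever all the above limits exceed $\delta$. Dominated convergence gives $\int F_+\,d\omega\to0$ as $\delta\to0$.

For $\mathcal N_\tau$, put $\rho'=\rho(\operatorname{diag}(\ell_i)\Lambda_\tau)$. Then
$$\big(\mu_\tau/\Delta^{1/d}\big)^\beta=\Big(\frac{\prod_i\ell_i}{J_\tau}\Big)^{1/(d-1)}(\rho')^\beta .$$
By invariance of Haar measure, $\rho'$ is independent of $M_\tau$ and has the law of $\rho$. Let $F$ be the first factor on the right, multiplied by the indicator of being regular and pointed. Then $F\le J$.

As $s\to\infty$ we have $\ell_i/s\to|w_i|$. Almost everywhere, the lattice is eventually pointed exactly when all $w_i$ have the same sign. So as $\delta\to0$, both $\int F_\pm\,d\omega$ tend to

$$\int_{w\in\pm\mathbb R^d_{>0}}\Big(\frac{\prod_i|w_i|}{J(N)}\Big)^{1/(d-1)}d\omega=\frac{2\pi^{m/2}}{\Gamma(\frac m2)}\cdot\frac{\Gamma(\frac\beta2)^d}{2^{d-1}\Gamma(\frac{d\beta}2)}\cdot\frac{W(m-1,d-1,n+\beta-1)}{W(m,d,n)} .$$

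The middle factor is the integral of $\prod w_i^{\beta-1}$ over the positive part of $\mathbb S^{d-1}$. By (9), the product equals $\kappa$.

Finally, $c^\top f_i/\ell_i\to\operatorname{sign}(w_i)\,c_\sigma^\top v$. By the symmetry $v\mapsto-v$, the extra condition in $\mathcal N^c_\tau$ retains half of the integral as $\delta\to0$. ∎

## 5 Counting sublattices

### 5.1 Uniform upper bounds

**Lemma 4.** *Let $T,x,Q\ge1$ and $y,R>0$.*

(a) *The number of $\Lambda\in G(T)$ with $J_\tau\ge x$ and $\rho_\tau\ge y$ is $\ll T^nx^{-1}y^{-d}$.*

(b) *The number of $\Lambda\in G(T)$ with $J_\tau\ge x$ whose rank drops modulo some prime $q>Q$ is $\ll T^n/(Qx)$. If $d=2$ and we also require $\rho_\tau\ge y$, it is $\ll T^n/(Qxy^2)$.*

(c) *The number of $\Lambda\in G(T)$ with $\chi(\Lambda)\ge R$ is $\ll T^n/R$.*

*Proof.* (a) We first count the sublattices $\Theta\subset\mathbb Z^d$ with index in $(p/2,p]$ and $\rho(\Theta)\ge y$. Fix powers of two $R_i\le\lambda_i(\Theta)<2R_i$, and put $a_k=R_{k+1}/R_k$.

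There are $\ll(\prod R_i)^d\ll p^d$ integer matrices with columns $|b_i|\ll R_i$. Each $\Theta$ has at least $\prod_{k<i}R_i/R_k$ bases of this kind. They are obtained from one such basis by adding to $b_i$ multiples of the $b_k$, $k<i$, with coefficients in $[0,R_i/R_k)$. So there are $\ll p^d\prod_ka_k^{-k(d-k)}$ such lattices. Moreover $\prod_ka_k^k\asymp\rho(\Theta)^d\ge y^d$, and $p$ and the $a_k$ determine $R_1$ up to $O(1)$ choices. Summing over $a_{d-1}$ first, we obtain
$$\ll p^dy^{-d}\sum_{a_1,\dots,a_{d-2}}\ \prod_{k\le d-2}a_k^{-k(d-k-1)}\ll p^dy^{-d}.$$

Now fix $\Lambda_\tau=\Theta$. The lattice $\Lambda$ is determined by $M_\tau$, whose rows lie in $\Theta^*$. Such matrices form $p_\tau^m$ classes modulo $\mathbb Z^{m\times d}$, and we need $J(M_\tau)\le T/p_\tau$. Adding a bounded matrix changes $J$ by a bounded factor, so by (12) each class contributes $\ll(T/p_\tau)^{n-1}$ matrices. Each dyadic range therefore contributes $\ll T^{n-1}p\,y^{-d}$ lattices. Sum over $p_\tau\le T/x$.

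(b) Such a $\Lambda$ has index $q$ in some $\Lambda'\in G(T/q)$, which has the same $J_\tau$. Each $\Lambda'$ has fewer than $2q^{d-1}$ sublattices of index $q$. The first claim follows from (a) and $\sum_{q>Q}q^{d-1-n}\ll1/Q$.

Let $d=2$, and put $\Theta=\Lambda_\tau$ and $\Theta'=\Lambda'_\tau$. A shortest vector $v$ of $\Theta$ has $|v|\le r(\det\Theta')^{1/2}$ with $r\asymp q^{1/2}/y$. If $v\in q\Theta'$, then $\rho(\Theta')\gg y$. By (a), this accounts for $\ll q(T/q)^n/(xy^2)$ lattices.

Otherwise $v$ is primitive in $\Theta'$, and it determines $\Theta=\mathbb Zv+q\Theta'$. The number of primitive vectors of $\Theta'$ of length at most $r(\det\Theta')^{1/2}$ is $O(r^2)$ if this length is at least $\lambda_2(\Theta')$. If not, the number is at most two, and it is zero unless $\rho(\Theta')\gg1/r$. So (a) bounds this case by $\ll r^2(T/q)^n/x$, which has the same order as before. Sum over $q>Q$.

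(c) Let $g$ be a primitive circuit with $|g|\ge R$ and at least $d$ zero entries. Choose $j$ with $|g_j|\ge R/\sqrt n$. Complete $j$ to a set $\tau$ with $p_\tau\ne0$, using $d-1$ zero positions of $g$. Some $l\notin\tau$ has $g_l=0$, and then $(M_\tau)_{lj}=0$. It suffices to count the lattices for fixed $(\tau,j,l)$.

The vector $g_je_j$ is primitive in $\Lambda_\tau$. Hence we can choose $|g_j|$ vectors $\xi\in\Lambda_\tau^*\cap[0,1)^\tau$ with distinct $j$th coordinates, depending only on $\Lambda_\tau$ and $j$. Adding $\xi$ to row $l$ of $M_\tau$ produces an integer lattice of determinant $O(T)$. From this lattice we recover $\Lambda_\tau$, then $\xi$ from the $(l,j)$ entry, and then $\Lambda$. The claim follows from (10). ∎

If $Y_\tau>t$ and $y\le\rho_\tau<2y$, then $J_\tau\ge(t/2y)^\beta$. Part (a) therefore gives

$$|\{\Lambda\in G(T):Y_\tau>t\}|\ll T^n\sum_{y=1,2,4,\dots}y^{-d}\min\{1,(y/t)^\beta\}\ll T^n\psi(t). \tag{13}$$

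Suppose we also require the rank to drop modulo a prime $q>Q$. By (b), we may then replace $y^{-d}$ by $\min\{y^{-d},1/Q\}$ for $d\ge3$, and by $y^{-2}/Q$ for $d=2$. So

$$\text{the implied constant in (13), for these lattices, tends to }0\text{ as }Q\to\infty. \tag{14}$$

When $p_\tau$ is the largest minor, $J_\tau\ll1$ and $\mu(\Lambda)\ll\rho_\tau\Delta^{1/d}$. Thus (a) also gives

$$|\{\Lambda\in G(T):\mu(\Lambda)>t\Delta^{1/d}\}|\ll T^nt^{-d}. \tag{15}$$

Summing (c) over dyadic ranges of $\Delta$ gives

$$|\{\Lambda\in G(T):\chi(\Lambda)>t\Delta^{1/d}\}|\ll T^{n-1/d}t^{-1}=T^nt^{-\beta}X^{-1/d}. \tag{16}$$

The set in (16) is empty unless $X>1$, because $\chi(\Lambda)\le\Delta$.

Call a set *negligible* if its size is $o(T^n\psi(t))$ under (5). The sets in (15) and (16) are negligible.

**Lemma 5.** *For fixed $K$, the lattices with $\Delta\le T$, $Y_\tau>t$ and $\min\{J_\tau,\lambda_1(\Lambda_\tau)\}<K$ form a negligible set. This holds both for counting integer lattices and for $\operatorname{vol}$.*

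*Proof.* Lemma 4(a), and hence (13), also holds for $\operatorname{vol}$, by independence, (11) and (12). The lattices with $J_\tau<K$ have $\rho_\tau\gg_Kt$, so they contribute $O_K(T^nt^{-d})$.

Fix a large $D$. Discard the lattices with $\Delta<T/D$ or $Y_\tau>Dt$, and for $d\ge3$ also those with $\rho_\tau>D$. By (13) and the sum appearing there, this removes $\ll T^n\psi(t)/D$. The remaining lattices satisfy

$$\lambda_1(\Lambda_\tau)\gg p_\tau^{1/d}\rho_\tau^{1-d}=\Delta^{1/d}\,Y_\tau^{-1/(d-1)}\rho_\tau^{1/(d-1)-(d-1)}\gg_DX^{1/d}.$$

For $d=2$ the exponent of $\rho_\tau$ is zero, so no bound on $\rho_\tau$ is needed. Since $X\to\infty$, none of the remaining lattices eventually has $\lambda_1(\Lambda_\tau)<K$. Let $D\to\infty$. ∎

### 5.2 From volumes to counts

Let $G_Q$ be the set of integer lattices that have rank $d$ modulo every prime $q\le Q$. Thus $G_1$ contains all integer lattices of rank $d$. The bases of members of $G_Q$ are selected by congruence conditions of density
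$$\alpha_Q=\prod_{q\le Q}\ \prod_{i=m+1}^n(1-q^{-i}),$$
and $\alpha_Q\to1/(\zeta(m+1)\cdots\zeta(n))$ as $Q\to\infty$.

Fix $\tau$ and a small $\varepsilon>0$. Call an integer lattice $\Lambda$ and a real lattice $\Lambda'$ *neighbours* if they have bases with $B'_\tau$ invertible and

$$B=B'+EB'_\tau,\qquad E\in[-\varepsilon,\varepsilon]^{n\times d}. \tag{17}$$

Passing to a neighbour applies a linear map within $O(\varepsilon)$ of the identity, both in $\mathbb R^n$ and in $\mathbb R^\tau$.

**Lemma 6.** *Let $K$ be large in terms of $Q$ and $\varepsilon$. Let $\mathcal A\subset G_Q$, and let $\mathcal B$ be a measurable set of real lattices.*

(a) *Suppose the members of $\mathcal A$ have $\lambda_1(\Lambda_\tau)\ge K$ and all their neighbours lie in $\mathcal B$. Then $|\mathcal A|\le(1+O(\varepsilon))\,\alpha_Q\operatorname{vol}\mathcal B$.*

(b) *Suppose the members of $\mathcal B$ have $\lambda_1(\Lambda'_\tau)\ge K$ and all their neighbours in $G_Q$ lie in $\mathcal A$. Then $|\mathcal A|\ge(1-O(\varepsilon))\,\alpha_Q\operatorname{vol}\mathcal B$.*

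*Proof.* Write $p=|\det B_\tau|$ and $p'=|\det B'_\tau|$, so that $p'=(1+O(\varepsilon))p$.

For fixed $B$, (17) reads $B'=B-E(I+E_\tau)^{-1}B_\tau$. The admissible $B'$ therefore have Lebesgue measure $(1+O(\varepsilon))(2\varepsilon)^{nd}p^n$.

For fixed $B'$, the matrices $E$ giving an integral $B$ form a translate of $((\Lambda'_\tau)^*)^n$. This lattice has determinant $(p')^{-n}$, and its covering radius is $O(1/K)$ if $\lambda_1(\Lambda'_\tau)\ge K/2$. Counting in each congruence class, the number of admissible bases $B$ of lattices in $G_Q$ is $(1+O(\varepsilon))\,\alpha_Q(2\varepsilon)^{nd}(p')^n$.

The group $\mathrm{GL}_d(\mathbb Z)$ acts freely on pairs $(B,B')$ by right multiplication, preserving (17) and the measure. Integrate $p^{-n}$ over the pairs modulo this action in two ways: by fixing one basis $B$ of each integer lattice, and by placing $B'$ in a fundamental domain. Restricting to $\Lambda\in\mathcal A$ gives (a), and restricting to $\Lambda'\in\mathcal B$ gives (b). ∎

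**Proposition 2.** *Fix $Q$. Under (5), the conclusions of Proposition 1 hold for the numbers of members of $G_Q$ in $\mathcal N_\tau$, $\mathcal N^c_\tau$ and $\mathcal I_\tau$, divided by $\alpha_QVT^n\psi(t)$. The error $\epsilon(\delta)$ does not depend on $Q$.*

*Proof.* Passing to a neighbour multiplies $\Delta$, $J_\tau$ and $Y_\tau$ by $1+O(\varepsilon)$, and changes each $p_{\tau'}/\Delta$ by $O(\varepsilon)$.

In the notation of (17), $M_\tau=(M'_\tau+E_\sigma)(I+E_\tau)^{-1}$. So the entries of $M_\tau$ change by $O(\varepsilon J_\tau)$. For a regular lattice and $\varepsilon$ small in terms of $\delta$, (7) shows that pointedness is preserved and that $f_i$ changes by $O_\delta(\varepsilon)\ell_i$. The $\ell_i$ are comparable by (7), so $\operatorname{diag}(\ell_i)\Lambda_\tau$ is moved by a map within $O_\delta(\varepsilon)$ of the identity. Hence $\mu_\tau$ changes by a factor $1+O_\delta(\varepsilon)$.

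Given $\eta>0$, we can therefore choose $\varepsilon\le\eta$ so small that all neighbours of members of $\mathcal N_\tau(T,t,\delta)$ lie in $\mathcal N_\tau((1+\eta)T,(1-\eta)t,\delta/2)$. The same holds for $\mathcal N_\tau^c$. Likewise, neighbours of members of $\mathcal I_\tau(T,t,\delta)$ lie in $\mathcal I_\tau(2T,t/2,2\delta)$.

All members of the three sets have $Y_\tau>t$, so Lemma 5 lets us discard those with $\lambda_1(\Lambda_\tau)<K$. Lemma 6(a) and Proposition 1 then give the upper bounds. For the lower bounds, apply Lemma 6(b) to the remaining part of $\mathcal N_\tau(T/(1+\eta),\,t/(1-\eta),\,2\delta)$, and similarly for $\mathcal N^c_\tau$. Let $\eta\to0$. ∎

## 6 Proof of the main results

*Proof of Theorem 1.* (a) By (13) and (16), for all $T\ge1$ and $t>0$,

$$|\{\Lambda\in G(T):H(\Lambda)>t\Delta^{1/d}\}|\ll T^n\psi(t). \tag{18}$$

Both sample spaces have $\gg T^n$ elements by (10). Now apply Lemma 1.

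(b) Fix $\delta,\eta>0$. Suppose $\operatorname{dist}(\Lambda)>t\Delta^{1/d}$. By Lemma 1 and (16), outside a negligible set there is a $\tau$ with $Y_\tau>t/(4d^2)$. If $\Lambda$ is not $(\tau,\delta)$-regular, it lies in $\mathcal I_\tau(T,t/(4d^2),\delta)$. If it is regular, then by Lemma 2(a) and (15) it lies in $\mathcal N_\tau(T,t/(1+\eta),\delta)$, again outside a negligible set.

Sum over the $\binom nd$ choices of $\tau$, apply Proposition 2, and let $\delta,\eta\to0$. For each fixed $Q$ this gives

$$|\{\Lambda\in G(T)\cap G_Q:\operatorname{dist}(\Lambda)>t\Delta^{1/d}\}|\le(C_{d,m}+o(1))\,\alpha_QVT^n\psi(t). \tag{19}$$

Conversely, take $K>1/\delta$ large enough for Lemma 2(b). Every integer member of $\mathcal N_\tau(T,(1+\eta)t,\delta)$ with $\min\{J_\tau,\lambda_1(\Lambda_\tau)\}\ge K$ has $\operatorname{dist}^*(\Lambda)>t\Delta^{1/d}$. These sets are disjoint for different $\tau$, because $p_\tau$ is the only minor below $\delta\Delta$. Lemma 5 and Proposition 2, followed by $\delta,\eta\to0$, give

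$$|\{\Lambda\in G(T)\cap G_Q:\operatorname{dist}^*(\Lambda)>t\Delta^{1/d}\}|\ge(C_{d,m}-o(1))\,\alpha_QVT^n\psi(t). \tag{20}$$

Since $\operatorname{dist}^*\le\operatorname{dist}$, the case $Q=1$ and (10) prove the claim for $G(T)$.

Primitive lattices lie in every $G_Q$, so (19) bounds their number from above. The lattices used to prove (20) all have $Y_\tau>t$ for some $\tau$, and any of them that is not primitive drops rank modulo a prime $q>Q$. By (14), the number of such lattices is at most $T^n\psi(t)$ times a constant that tends to $0$ as $Q\to\infty$. Letting $Q\to\infty$ and using (10) proves the claim for primitive lattices. ∎

*Proof of Theorem 2.* Each map $U$ in Lemma 1 is integral and invertible over $\mathbb Q$. So $\Lambda\mapsto U\Lambda$ is an injection on integer lattices, and $\Delta(U\Lambda)\asymp_c\Delta(\Lambda)$. The upper bound follows from Lemma 1, (18) and (10).

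For the lower bound, choose one $\tau$ with $c_\sigma\ne0$. Repeat the proof of (20) with $\mathcal N_\tau^c$ in place of $\mathcal N_\tau$, using the last assertion of Lemma 2(b). Treat primitive lattices as above. In both models the lower limit is at least $\kappa r_d/2>0$. ∎
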